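# Global Convergence of the Primal-dual Strategy for Control Constrained Elliptic Problems via the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set algorithm of Bergounioux, Ito and Kunisch is analyzed, without any safeguard, for distributed linear-quadratic control problems with a one-sided control bound. The state operator $A$ is assumed to be self-adjoint and positive definite, with a positivity preserving semigroup, as is the case for the Dirichlet Laplacian. Convergence from every initialization, at a uniform linear rate, is proved for control costs $\alpha\ge\|A^{-1}\|^2/50$. The original theorem requires $\alpha\ge2\|A^{-1}\|^2$. An example shows that the new result is false without the positivity assumption. If the first two eigenvalues satisfy $\nu_2\ge8\nu_1$, then $\sqrt\alpha\,\nu_2\ge\frac2\pi\ln(\nu_2/\nu_1)$ is also sufficient for convergence. Discrete problems satisfying the same hypotheses are solved in finitely many steps.

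**Keywords:** Active Set, Primal-dual method, Maximum Principle, Merit function, Optimal Control.

**AMS subject classification.** 49J20, 49M15, 49M29

## 1. Introduction and statement of the problem

The primal-dual active set strategy of Bergounioux, Ito and Kunisch [BIK] has become a standard method for control constrained problems. It is a semismooth Newton method and converges superlinearly near the solution [HIK]. Its behavior for arbitrary initializations is less well understood. For the Poisson equation, the main theorem of [BIK] (Theorem 3.1) shows that an augmented Lagrangian decreases along the iterates. Its hypothesis can only be met if the control cost satisfies $\alpha\ge2\|\Delta^{-1}\|^2$, see [BIK, Remark 3.2].

The merit function technique was extended in [KRo, KRe]. Global convergence is also known for M-matrices and their small perturbations [HIK], and for diagonally dominant systems [IK]. Among the published conditions that involve only the norm of the solution operator $A^{-1}$, we mention $\alpha>\frac43\|A^{-1}\|^2$ from [HV, Lemma 3.10], which allows two-sided bounds. The finite dimensional result of [BBFN] gives $\alpha>\frac12\|A^{-1}\|^2$ after a rescaling of the Hessian. For general positive definite Hessians the method can cycle [CHR, ABH]. Restrictions on $\alpha$ can be avoided by changing the algorithm, see [CHR, HR, W].

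In this paper the algorithm is left unchanged, and we exploit a property of the state equation that norm conditions ignore, namely the maximum principle for the associated heat equation. We obtain global convergence for
$$\alpha\ge\tfrac1{50}\|A^{-1}\|^2 .$$
For the problem of [BIK] this lowers the admissible values of $\alpha$ by a factor of one hundred, on every domain, and removes the restriction on the algorithmic parameter $c$. No theorem based on the norm alone can cover this range. For operators with a large spectral gap we give a second condition, in which the first eigenvalue enters only through a logarithm.

Section 2 recalls the algorithm and collects its sign properties. Section 3 contains a general convergence criterion and the main result, Theorem 3.2. Operators with a spectral gap are treated in Section 4, and examples are given in Section 5.

Let $\Omega$ be a bounded open subset of $\mathbb R^N$ or, more generally, a finite measure space. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\Omega)$, and $\varphi^\pm=\max(\pm\varphi,0)$. Pointwise relations hold almost everywhere. For $z_d,u_d,b\in L^2(\Omega)$ and $\alpha>0$ we consider

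$$(\mathcal P)\qquad \min\ J(y,u)=\frac12\|y-z_d\|^2+\frac\alpha2\|u-u_d\|^2\quad\text{subject to}\quad Ay=u,\quad u\le b .$$

Except in Section 5.3, the following assumption is in force.

**(H)** *The operator $A$ is self-adjoint in $L^2(\Omega)$, its spectrum satisfies $\nu_1:=\min\sigma(A)>0$, and $e^{-sA}\varphi\ge0$ whenever $s\ge0$ and $\varphi\ge0$.*

In particular $\|A^{-1}\|=1/\nu_1$.

**Remark 1.1.** Assumption (H) holds for $-\Delta$ with Dirichlet conditions, which is the case treated in [BIK]. It also holds for positive definite operators $-\operatorname{div}(a\nabla\cdot)+a_0$ with Dirichlet or Neumann conditions, where the coefficients are real and bounded and $a$ is symmetric and uniformly elliptic [O, Chapter 4]. Discrete examples are described in Section 3.2.

Set $\mathcal H=\alpha I+A^{-2}$ and $f=\alpha u_d+A^{-1}z_d$. The unique solution $(y^*,u^*)$ of $(\mathcal P)$ and its multiplier $\lambda^*$ are characterized by $y^*=A^{-1}u^*$ and

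$$(\mathcal S)\qquad \mathcal Hu^*+\lambda^*=f,\qquad u^*\le b,\qquad\lambda^*\ge0,\qquad\lambda^*(b-u^*)=0 .$$

## 2. The Algorithm and its basic properties

After elimination of the state and the adjoint state, the method of [BIK] reads as follows.

**Algorithm**

1. Choose $c>0$ and $u_0,\lambda_0\in L^2(\Omega)$, and put $n=1$.
2. Put $\mathcal A_n=\{u_{n-1}+\lambda_{n-1}/c>b\}$ and $\mathcal I_n=\Omega\setminus\mathcal A_n$.
3. Stop if $n\ge2$ and $\mathcal A_n=\mathcal A_{n-1}$.
4. Solve $\mathcal Hu_n+\lambda_n=f$ with $u_n=b$ on $\mathcal A_n$ and $\lambda_n=0$ on $\mathcal I_n$. Put $y_n=A^{-1}u_n$.
5. Increase $n$ by one and return to Step 2.

Step 4 has a unique solution because $\mathcal H\ge\alpha I$.

The analysis is carried out in terms of the multiplier. We introduce
$$G=\alpha\mathcal H^{-1}=g(A),\qquad g(\nu)=\frac{\alpha\nu^2}{1+\alpha\nu^2},\qquad\kappa=1+\frac1{\alpha\nu_1^2},$$
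so that $\kappa^{-1}I\le G\le I$ in the sense of quadratic forms. We write $\|h\|_G^2=(Gh,h)$. With $\ell=f-\mathcal Hb$ and $v(\lambda)=G(\lambda-\ell)$ we have
$$v_n:=v(\lambda_n)=\alpha(b-u_n)\quad(n\ge1),\qquad v^*:=v(\lambda^*)=\alpha(b-u^*).$$
For $n\ge1$ the product $\lambda_nv_n$ vanishes pointwise. Hence $\mathcal A_{n+1}=\{\lambda_n-v_n>0\}$ for every value of $c$, and the signs are those of Table 1.

| | $\lambda_n$ | $v_n$ | $\lambda_{n+1}$ | $v_{n+1}$ |
|---|---|---|---|---|
| $\mathcal A_{n+1}$ | $\ge0$ | $\le0$ | | $0$ |
| $\mathcal I_{n+1}$ | $\le0$ | $\ge0$ | $0$ | |

*Table 1*

If $\mathcal A_{n+1}=\mathcal A_n$, the table shows that $(u_n,\lambda_n)$ solves $(\mathcal S)$, as observed in [BIK, Theorem 2.1]. In that case we continue the sequence as a constant one, which amounts to omitting Step 3.

For $n\ge1$ let
$$\delta_n=\lambda_{n+1}-\lambda_n,\qquad e_n=\delta_n^-,\qquad d_n=\lambda_{n+1}-\lambda_n^+ ,$$
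and note that $\delta_n=d_n+\lambda_n^-$.

**Lemma 2.1.** *For all $n\ge1$,*
$$0\le\lambda_{n+1}^-\le e_n\qquad\text{and}\qquad(G\delta_n,e_n)\ge0 .\tag{2.1}$$

*Proof -* On $\mathcal I_{n+1}$ we have $\lambda_{n+1}=0$ and $\delta_n=-\lambda_n\ge0$, so that $\lambda_{n+1}^-=e_n=0$. On $\mathcal A_{n+1}$ we have $\lambda_{n+1}\ge\delta_n$ and $G\delta_n=v_{n+1}-v_n\ge0$. ∎

Progress will be measured by the normalized dual objective
$$D(\lambda)=\|\lambda-\ell\|_G^2-\|\lambda^*-\ell\|_G^2 .$$
It satisfies
$$D(\lambda+h)=D(\lambda)+2(v(\lambda),h)+\|h\|_G^2 .\tag{2.2}$$
Since $v^*\ge0$ and $(v^*,\lambda^*)=0$, it follows that
$$D(\lambda)=2(v^*,\lambda)+\|\lambda-\lambda^*\|_G^2\ge\kappa^{-1}\|\lambda-\lambda^*\|^2\qquad\text{for }\lambda\ge0 .\tag{2.3}$$

**Lemma 2.2.** *For all $n\ge1$,*
$$D(\lambda_n^+)=D(\lambda_n)+\|\lambda_n^-\|_G^2,\tag{2.4}$$
$$D(\lambda_{n+1}^+)-D(\lambda_n^+)=\|\lambda_{n+1}^-\|_G^2-\|d_n\|_G^2,\tag{2.5}$$
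$$D(\lambda_n^+)\le\kappa\big(\|d_n\|_G^2+\|\lambda_n^-\|^2\big).\tag{2.6}$$

*Proof -* Identity (2.4) follows from (2.2) and $(v_n,\lambda_n^-)=0$. By Table 1, $d_n$ vanishes on $\mathcal I_{n+1}$ and $v_{n+1}$ vanishes on $\mathcal A_{n+1}$. Thus (2.2) gives $D(\lambda_n^+)=D(\lambda_{n+1})+\|d_n\|_G^2$. Together with (2.4) at level $n+1$ this proves (2.5).

Now let $h=\lambda^*-\lambda_n^+$. From (2.2) and $D(\lambda^*)=0$ we get
$$D(\lambda_n^+)=-2(v(\lambda_n^+),h)-\|h\|_G^2,\qquad\text{where}\quad v(\lambda_n^+)=v_{n+1}-Gd_n=v_n+G\lambda_n^- .$$
On $\mathcal A_{n+1}$ we have $-v(\lambda_n^+)h=(Gd_n)h$. On $\mathcal I_{n+1}$ we have $h=\lambda^*\ge0$ and $v_n\ge0$, hence $-v(\lambda_n^+)h\le-(G\lambda_n^-)h$. Therefore
$$D(\lambda_n^+)\le2\big(\|Gd_n\|^2+\|G\lambda_n^-\|^2\big)^{1/2}\|h\|-\kappa^{-1}\|h\|^2\le\kappa\big(\|Gd_n\|^2+\|G\lambda_n^-\|^2\big).$$
Since $G^2\le G\le I$, this implies (2.6). ∎

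By (2.5), only the negative part of the new multiplier can obstruct descent. A dual objective serves as merit function for a line search in [W], and a convergence rate depending on the violation of dual feasibility is derived in [PH]. Our task is to bound this violation a priori.

## 3. Convergence analysis

### 3.1. The Continuous Case

We call a bounded operator $M$ on $L^2(\Omega)$ a *Z-operator* if
$$(M\varphi,\psi)\le0\qquad\text{whenever }\varphi\ge0,\ \psi\ge0\text{ and }\varphi\psi=0 .$$
If $\gamma\in\mathbb R$ and the bounded operator $P$ preserves nonnegativity, then $\gamma I-P$ is a Z-operator. The next theorem states that the Algorithm converges when a multiple of $G$ is close enough to a Z-operator.

For $\mu\ge0$, $\beta>\frac12$ and $0<\eta<1$ define
$$\Phi(g,\varepsilon)=2\mu g+2\varepsilon-\frac{\varepsilon^2}{(1-\eta)g}-\frac{(\beta+|\varepsilon|)^2}{2\beta-g}-\eta,\qquad0<g\le1,\quad\varepsilon\in\mathbb R .$$

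**Theorem 3.1.** *Let $m$ be a bounded real Borel function on $\sigma(A)$ such that $M=m(A)$ is a Z-operator. Put $\varepsilon=m-\mu g$ and assume that*
$$\Phi(g(\nu),\varepsilon(\nu))\ge0\qquad\text{for all }\nu\in\sigma(A).\tag{3.1}$$
*Let $W=w(A)$, where $w=(2\beta-g)|\varepsilon|/(\beta+|\varepsilon|)$, and define*
$$V_n=D(\lambda_n^+)+(W\lambda_n^-,\lambda_n^-)+\eta\|\lambda_n^-\|^2 .\tag{3.2}$$
*Then, for every $c>0$, every initialization and all $n\ge1$,*
$$0\le V_{n+1}\le qV_n,\qquad\alpha\|u_n-u^*\|\le\|\lambda_n-\lambda^*\|\le Cq^{(n-1)/2}\|\ell\|,\tag{3.3}$$
*where*
$$q=1-\frac{\eta}{\kappa+2\beta+\eta},\qquad C^2=\Big(\kappa+\frac1\eta\Big)\big(1+(2\beta+\eta)\kappa\big).$$

*Proof -* We drop the index of $\delta_n$, $d_n$ and $e_n$. Let $E=\varepsilon(A)$ and $W_i=w_i(A)$, where
$$w_1=\frac{|\varepsilon|(\beta+|\varepsilon|)}{2\beta-g},\qquad w_2=\frac{\beta(\beta+|\varepsilon|)}{2\beta-g}.$$
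These operators are bounded and self-adjoint, and they commute with $G$ and $W$. Moreover
$$ww_1=\varepsilon^2,\qquad2\beta-g-w=\frac{\beta^2}{w_2},\qquad w_1+w_2=\frac{(\beta+|\varepsilon|)^2}{2\beta-g}.\tag{3.4}$$
In particular $2\beta I-G-W$ is positive definite and boundedly invertible.

We first estimate $e$. Since $\delta=\delta^+-e$ and $(Me,\delta^+)\le0$, we have $(Me,e)\le-(Me,\delta)$. Inserting $M=\mu G+E$ and using the second inequality in (2.1) gives
$$(Me,e)\le-(Ee,\delta)=-(Ee,d)-(Ee,\lambda_n^-).$$
By Young's inequality and the first identity in (3.4),
$$-2(Ee,d)\le(1-\eta)\|d\|_G^2+\frac{(E^2G^{-1}e,e)}{1-\eta},\qquad-2(Ee,\lambda_n^-)\le(W\lambda_n^-,\lambda_n^-)+(W_1e,e).$$
Assumption (3.1) and the third identity in (3.4) say that
$$2m-\frac{\varepsilon^2}{(1-\eta)g}-w_1\ge w_2+\eta\qquad\text{on }\sigma(A).$$
Combining the last three displays we find
$$(W_2e,e)+\eta\|e\|^2\le(1-\eta)\|d\|_G^2+(W\lambda_n^-,\lambda_n^-).\tag{3.5}$$

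Next we pass from $e$ to $\xi=\lambda_{n+1}^-$. By (2.1) we have $(\xi,e-\xi)\ge0$. Completing the square and using the second identity in (3.4), we obtain
$$((G+W)\xi,\xi)\le2\beta(\xi,e)-((2\beta I-G-W)\xi,\xi)\le\beta^2((2\beta I-G-W)^{-1}e,e)=(W_2e,e).\tag{3.6}$$
Since also $\|\xi\|\le\|e\|$, relations (2.5), (3.5) and (3.6) yield
$$\begin{aligned}V_{n+1}-V_n&=((G+W)\xi,\xi)+\eta\|\xi\|^2-\|d\|_G^2-(W\lambda_n^-,\lambda_n^-)-\eta\|\lambda_n^-\|^2\\&\le-\eta\big(\|d\|_G^2+\|\lambda_n^-\|^2\big).\end{aligned}$$
On the other hand, (2.6) and $0\le w\le2\beta$ imply
$$V_n\le(\kappa+2\beta+\eta)\big(\|d\|_G^2+\|\lambda_n^-\|^2\big).$$
Hence $V_{n+1}\le qV_n$.

It remains to prove the error estimate. By (2.3), $V_n\ge\kappa^{-1}\|\lambda_n^+-\lambda^*\|^2+\eta\|\lambda_n^-\|^2\ge0$. The triangle and Cauchy–Schwarz inequalities then give
$$\|\lambda_n-\lambda^*\|^2\le(\kappa+\eta^{-1})V_n .$$
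From $(\lambda_1,v_1)=0$ we get $\|\lambda_1-\ell\|_G^2+\|\lambda_1\|_G^2=\|\ell\|_G^2$. Thus $D(\lambda_1)\le\|\ell\|^2$ and $\|\lambda_1^-\|^2\le\kappa\|\ell\|^2$. With (2.4) and $G+W\le2\beta I$ it follows that
$$V_1\le\big(1+(2\beta+\eta)\kappa\big)\|\ell\|^2 .$$
Finally $\alpha(u^*-u_n)=G(\lambda_n-\lambda^*)$, and (3.3) is proved. ∎

**Remark 3.1.** Expanding the cost around $u_n$ shows that $D(\lambda_n)=2\alpha\,(J(y^*,u^*)-J(y_n,u_n))$. By (2.4), the theorem therefore implies that
$$J(y_n,u_n)-\frac1{2\alpha}\big((G+W+\eta I)\lambda_n^-,\lambda_n^-\big)$$
increases strictly until the solution is reached. This merit function penalizes dual infeasibility, whereas the augmented Lagrangian of [BIK] penalizes primal infeasibility.

**Remark 3.2.** If $G=I-(I+\alpha A^2)^{-1}$ is itself a Z-operator, then (3.1) holds with $\varepsilon=0$, $\beta=1$ and $\mu=\kappa$. This corresponds to the M-matrix case of [HIK], applied to the dual problem. For $A=-\Delta$ it amounts to a maximum principle for $\Delta^2+1/\alpha$, whose range of validity depends on the shape of the domain [KS]. Below we only use the positivity of $e^{-sA}$, which holds on every domain.

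The choice of $m$ rests on an elementary lemma. All decimals in its statement and proof are exact.

**Lemma 3.1.** *For $t\ge0$ let*
$$g=\frac{(t+1)^2}{(t+1)^2+50},\qquad m=0.19+11\big(1-e^{-t/14}\big),\qquad\varepsilon=m-10g .$$
*Then $\frac1{51}\le g\le1$ and*
$$\text{(a) }\ \varepsilon\ge0.038-2.25g,\qquad\text{(b) }\ \varepsilon\ge-1.5,\qquad\text{(c) }\ \varepsilon\le0.1+1.9g,\qquad\text{(d) }\ \varepsilon\le5g-0.065 .$$

*Proof -* Put $Q=t^2+2t+51$ and $R=t^2+28t+392$. Then $g=1-50/Q$ increases from $1/51$ to $1$. For $x\ge0$ one has $\frac{2-x}{2+x}\le e^{-x}\le(1+x+\frac{x^2}2)^{-1}$, and consequently
$$0.19+\frac{11t(t+28)}{R}\le m\le0.19+\frac{22t}{t+28}.\tag{3.7}$$
We shall use the quadratics
$$\begin{aligned}P_a&=156.4t^2-2445.4t+9749.6,&P_b&=282.18t^2-5599.2t+29866.48,\\P_c&=279.73t^2-453.33t+204.68,&P_d&=391.095t^2-294.285t+55.86 .\end{aligned}$$
Their discriminants are less than $-10^5$, $-10^6$, $-10^4$ and $-700$, respectively, so all four are positive.

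(a) We have $7.752g+0.038=0.19+7.6\,t(t+2)/Q$. Hence (3.7) gives
$$QR\,(m-7.752g-0.038)\ge t\,[11(t+28)Q-7.6(t+2)R]=t\,[3.4t(t-8)^2+P_a]\ge0 .$$
In particular $m\ge7.75g+0.038$, which is (a).

(b) Again by (3.7),
$$QR\,(\varepsilon+1.5)\ge2.69QR+500R-4312Q=(2.69t^2+139.88t)(t-11)^2+P_b>0 .$$

(c) We must show that $m\le11.9g+0.1$. For $t\ge26$ this follows from $g\ge729/779$ and $m\le11.19$. For $t\le26$ we use
$$\begin{aligned}(t+28)Q\,(11.9g+0.1-m)&\ge\big(11.9(t+1)^2-0.09Q\big)(t+28)-22tQ\\&=10.19t^2(3-t)+P_c\\&=10.19t(t-3)(26-t)+14.79t^2+341.49t+204.68 .\end{aligned}$$
The second line is positive on $[0,3]$ and the third on $[3,26]$.

(d) For $t\ge1$ we have $g\ge2/27$, so that $0.1+1.9g\le5g-0.065$ and (d) follows from (c). For $t\le1$,
$$(t+28)Q\,(15g-0.065-m)\ge\big(15(t+1)^2-0.255Q\big)(t+28)-22tQ=7.255t^2(1-t)+P_d>0 .$$
This completes the proof. ∎

We come to the main result.

**Theorem 3.2.** *Assume (H) and*
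$$\alpha\ge\frac1{50}\,\|A^{-1}\|^2 .\tag{3.8}$$
*Then the Algorithm converges to the solution of $(\mathcal S)$ for all data $z_d,u_d,b$, every $c>0$ and every initialization. More precisely, let $q=1-\frac1{5241}$. There is a merit function of the form (3.2) such that, for all $n\ge1$,*
$$V_{n+1}\le qV_n\qquad\text{and}\qquad\alpha\|u_n-u^*\|\le\|\lambda_n-\lambda^*\|\le105\,q^{(n-1)/2}\,\|f-\mathcal Hb\| .$$

*Proof -* For $\nu\in\sigma(A)$ put $t=\sqrt{50\alpha}\,\nu-1$. By (3.8) we have $t\ge0$, and $g(\nu)$ coincides with the number $g$ of Lemma 3.1. We take $m$ from that lemma. Then
$$M=11.19\,I-11e^{1/14}\,e^{-sA},\qquad s=\sqrt{50\alpha}/14,$$
which is a Z-operator by (H). We choose $\mu=10$, $\beta=0.7$ and $\eta=0.01$, so that
$$\Phi(g,\varepsilon)=20g+2\varepsilon-\frac{\varepsilon^2}{0.99g}-\frac{(0.7+|\varepsilon|)^2}{1.4-g}-0.01 .$$
The function $(x,z)\mapsto x^2/z$ is convex for $z>0$, and $(0.7+|\varepsilon|)^2=\max_\pm(0.7\pm\varepsilon)^2$. Hence $\Phi$ is concave on $(0,1]\times\mathbb R$.

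By Lemma 3.1 the points $(g(\nu),\varepsilon(\nu))$ lie in the convex hexagon defined by $\frac1{51}\le g\le1$ and (a)–(d). Table 2 lists its vertices and a lower bound for $\Phi$ at each of them.

| $g$ | $1/51$ | $1/51$ | $33/620$ | $1$ | $1$ | $769/1125$ |
|---|---|---|---|---|---|---|
| $\varepsilon$ | $-0.312/51$ | $1.685/51$ | $124.7/620$ | $2$ | $-1.5$ | $-1.5$ |
| $\Phi>$ | $0.006$ | $0.002$ | $0.08$ | $1.7$ | $2.6$ | $0.5$ |

*Table 2*

By concavity $\Phi$ is positive on the whole hexagon. Thus (3.1) holds and Theorem 3.1 applies. Since $\kappa\le51$, we have
$$\frac{\eta}{\kappa+2\beta+\eta}\ge\frac1{5241},\qquad C^2\le151\cdot72.91<105^2 ,$$
which gives the stated constants. ∎

The rate in Theorem 3.2 does not depend on the domain, the dimension or the operator. It is only a worst case bound. Once convergence is known, the semismoothness argument of [HIK] applies, and we include it for completeness.

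**Corollary 3.1.** *In the situation of Theorem 3.1 or Theorem 3.2, suppose that $A^{-2}$ is bounded from $L^2(\Omega)$ to $L^r(\Omega)$ for some $r>2$, as is the case for the Dirichlet Laplacian. Then, for every initialization, $\|u_{n+1}-u^*\|\le c_n\|u_n-u^*\|$ for $n\ge1$, with $c_n\to0$.*

*Proof -* Let $x_n=\lambda_n-v_n$ and $x^*=\lambda^*-v^*$. Then
$$\mathcal A_{n+1}=\{x_n>0\},\qquad\lambda^*=(x^*)^+,\qquad v^*=(x^*)^-,\qquad x_n-x^*=-A^{-2}(u_n-u^*).$$
Put $h=\lambda_{n+1}-\lambda^*$. The product $h\,Gh$ equals $-hv^*$ on $\mathcal A_{n+1}$ and $-\lambda^*Gh$ on $\mathcal I_{n+1}$. It therefore vanishes outside $Z_n=\{0<|x^*|\le|x_n-x^*|\}$, and on $Z_n$ it is at most $(|h|+|Gh|)\,|x_n-x^*|$. Hölder's inequality and $(Gh,h)\ge\kappa^{-1}\|h\|^2$ give
$$\alpha\|u_{n+1}-u^*\|\le\|h\|\le2\kappa\,|Z_n|^{\frac12-\frac1r}\,\|A^{-2}(u_n-u^*)\|_{L^r}.$$
For every $\tau>0$ we have $|Z_n|\le|\{0<|x^*|\le\tau\}|+\tau^{-2}\|x_n-x^*\|^2$. Letting first $n\to\infty$ and then $\tau\to0$ shows that $|Z_n|\to0$. ∎

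### 3.2. The Discrete Case

Consider a discretization with a symmetric positive definite stiffness matrix $S\in\mathbb R^{K\times K}$ whose off-diagonal entries are nonpositive, and a diagonal mass matrix $B=\operatorname{diag}(\omega_i)$ with $\omega_i>0$. The state equation is $Sy=Bu$, and both norms in $J$ are given by $\|y\|^2=\sum_i\omega_iy_i^2$. This covers the five-point scheme used in [BIK], as well as piecewise linear elements with mass lumping for $-\Delta$ on meshes without obtuse dihedral angles.

**Corollary 3.2.** *Let $\nu_1$ be the smallest eigenvalue of $B^{-1}S$. If $\alpha\nu_1^2\ge1/50$, then for every $c>0$ and every initialization the Algorithm stops after finitely many steps at the solution of the discrete problem. The estimates of Theorem 3.2 hold with the same constants on every mesh.*

*Proof -* Take $\Omega=\{1,\dots,K\}$ with the weights $\omega_i$, and $A=B^{-1}S$. This operator is self-adjoint and positive definite in $L^2(\Omega)$. For large $\gamma$ the matrix $\gamma I-A$ has nonnegative entries, and hence so does $e^{-sA}=e^{-s\gamma}e^{s(\gamma I-A)}$. Thus (H) holds and Theorem 3.2 applies.

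The pair $(u_n,\lambda_n)$ is determined by $\mathcal A_n$, so it takes only finitely many values. Being convergent, it equals $(u^*,\lambda^*)$ for all large $n$. Two consecutive active sets then coincide. ∎

Strict complementarity is not needed for this result.

## 4. Operators with a spectral gap

If the first eigenvalue of $A$ is well separated from the rest of the spectrum, then $\|A^{-1}\|^2/\alpha$ may be much larger than $50$.

**Theorem 4.1.** *Assume (H) and $\sigma(A)\subset\{\nu_1\}\cup[\nu_2,\infty)$, where $\rho=\nu_2/\nu_1\ge8$. If*
$$\sqrt\alpha\,\nu_2\ge\frac2\pi\ln\rho,\qquad\text{that is,}\qquad\frac{\|A^{-1}\|^2}{\alpha}\le\Big(\frac{\pi\rho}{2\ln\rho}\Big)^2,\tag{4.1}$$
*then (3.3) holds for all data, every $c>0$ and every initialization, with constants $q<1$ and $C$ that depend only on $\kappa$. The convergence is superlinear under the mapping assumption of Corollary 3.1, and finite in the setting of Section 3.2.*

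*Proof -* Write $a=\sqrt\alpha\,\nu$ and $a_i=\sqrt\alpha\,\nu_i$, so that $g=a^2/(1+a^2)$. In view of Theorem 3.2 we may suppose that $a_1^2<1/50$. Then $\kappa>51$ and $\kappa a_1^2=1+a_1^2<1.02$. Direct integration gives
$$1-\int_0^{\pi/2}e^{-as}\sin s\,ds=g+k(a),\qquad k(a)=\frac{a\,e^{-\pi a/2}}{1+a^2}.\tag{4.2}$$
Let $\Pi$ be the orthogonal projection onto the eigenspace of $\nu_1$. It preserves nonnegativity, because it is the limit of $e^{s\nu_1}e^{-sA}$ as $s\to\infty$. We choose $\mu=\kappa/2$, $\beta=1$, $\eta=1/3$ and
$$M=\mu\Big(I-\int_0^{\pi/2}e^{-s\sqrt\alpha A}\sin s\,ds-k(a_1)\Pi\Big).$$
This is a Z-operator and a bounded function of $A$. By (4.2) we have $\varepsilon(\nu_1)=0$, and $\varepsilon(\nu)=\mu k(a)$ for $\nu\ge\nu_2$. We verify (3.1) on the two parts of the spectrum.

- At $\nu=\nu_1$ we have $g=1/\kappa<1/51$, and therefore $\Phi=1-\frac1{2-g}-\frac13>0$.

- For $\nu\ge\nu_2$ the Cauchy–Schwarz inequality and the definition of $k$ give
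$$\frac{(1+\varepsilon)^2}{2-g}\le1+\frac{\varepsilon^2}{1-g},\qquad\frac{\varepsilon^2}{g}+\frac{\varepsilon^2}{1-g}=\mu^2e^{-\pi a}.$$
Since $\varepsilon\ge0$, it follows that $\Phi\ge\kappa g-\frac43-\frac32\mu^2e^{-\pi a}$. By (4.1) and $\rho\ge8$ we have $a_2^2\ge7/4$, hence $g\ge7/11$. Moreover $e^{-\pi a}\le\rho^{-2}=a_1^2/a_2^2$, so that $\mu^2e^{-\pi a}\le1.02\,\kappa/7$. Consequently
$$\Phi\ge\kappa\Big(\frac7{11}-\frac{1.53}7\Big)-\frac43>0 .$$

Theorem 3.1 now applies. The last two assertions follow as in Corollaries 3.1 and 3.2. ∎

**Remark 4.1.** Condition (4.1) is weaker than (3.8) for $\rho\ge11$. For $\rho=100$ it allows $\|A^{-1}\|^2/\alpha$ to exceed $1000$. It does not apply to the Dirichlet Laplacian, for which $\rho\le1+4/N$ by the Payne–Pólya–Weinberger inequality. It is intended for other operators of Remark 1.1, such as the one in Section 5.2.

## 5. Examples

### 5.1. Example 1

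The tests in [BIK] use the five-point scheme on the unit square with mesh size $h=1/50$. Here $\nu_1=8h^{-2}\sin^2(\pi h/2)\approx19.73$. The condition $\alpha\ge2/\nu_1^2$ requires $\alpha$ to exceed $5.1\cdot10^{-3}$, whereas Corollary 3.2 covers all $\alpha\ge5.2\cdot10^{-5}$. The successful runs with $\alpha\le10^{-6}$ reported in [BIK] remain outside our range. We do not claim that the constant $50$ is optimal.

### 5.2. Example 2

Let $A=-\Delta+\tau I$ on the unit square with Neumann conditions, where $0<\tau\le1$. Then $\nu_1=\tau$ and $\nu_2=\pi^2+\tau$. Any condition of the form $\|A^{-1}\|^2/\alpha\le\text{const}$ forces $\alpha$ to grow like $\tau^{-2}$ as $\tau\to0$. By Theorem 4.1 it is enough that
$$\alpha\ge\frac4{\pi^6}\,\ln^2\Big(1+\frac{\pi^2}\tau\Big).$$

### 5.3. Example 3

We finally show that the positivity of the semigroup cannot be dropped from Theorem 3.2. Cycles for positive definite Hessians are known [CHR, ABH], and the purpose of the following one is that it satisfies (3.8). In $\mathbb R^3$ with the Euclidean inner product let
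$$\mathcal H=\begin{pmatrix}7&-4&5\\-4&7&-5\\5&-5&5\end{pmatrix},\qquad f=\begin{pmatrix}-1\\51\\-35\end{pmatrix},\qquad b=0,\qquad\alpha=\frac5{16}.$$
The eigenvalues of $\mathcal H$ are $3$ and $8\pm\sqrt{59}$, and all of them exceed $\alpha$. These data therefore arise from $(\mathcal P)$ with the symmetric positive definite matrix $A=(\mathcal H-\alpha I)^{-1/2}$, $z_d=0$ and $u_d=f/\alpha$. Moreover
$$\|A^{-1}\|^2=8+\sqrt{59}-\alpha<50\alpha .$$
The initialization $u_0=b$, $\lambda_0=f^+$, which is (2.1) of [BIK], produces the iterates of Table 3 for every $c>0$.

| $n$ | $\mathcal A_n$ | $u_n$ | $\lambda_n$ |
|---|---|---|---|
| 1 | $\{2\}$ | $(17,0,-24)$ | $(0,-1,0)$ |
| 2 | $\{1\}$ | $(0,8,1)$ | $(26,0,0)$ |
| 3 | $\{1,2,3\}$ | $(0,0,0)$ | $(-1,51,-35)$ |
| 4 | $\{2\}$ | $(17,0,-24)$ | $(0,-1,0)$ |

*Table 3*

The Algorithm cycles with period three. Hence Theorem 3.2 cannot be deduced from any convergence result that uses only self-adjointness, positive definiteness and the size of $\|A^{-1}\|^2/\alpha$.
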